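# The Input-to-State Safety Gain of Half-Spring Collision Avoidance in the Free Plane Is $N^{3/2-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the robustness of the half-spring collision-avoidance controller scales with the number $N$ of agents. The agents are unsaturated planar single integrators. They start with no spring compressed and receive arbitrary commands and disturbances of size at most $\bar w$. Without obstacles and for large $N$, the best constant $g_N$ for which springs of stiffness $k$ are never compressed by more than $g_N\bar w/k$ lies between $N^{3/2}e^{-C\sqrt{\ln N}}$ and $10N^{3/2}$. At equilibria the corresponding constant is only of order $N$. A stiffness of order $N^{3/2}$ ensures safety for any fixed interaction range above the safe distance, also among obstacles whose spacing is proportional to $N$. The exponent cannot be lowered if the range is sufficiently close to the safe distance. The lower bound comes from an exact trajectory along which a cascade of buckling chains concentrates stored energy in a bounded number of springs.

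## I. Introduction

Collision avoidance under uncertainty is a basic task of safety-critical control. Potential fields [1] and barrier functions [2] are standard design tools, and input-to-state safety (ISSf) [3] measures how much safety a disturbance can take away. One of the simplest distributed designs is the half-spring controller, in which two agents repel each other in proportion to the amount by which their distance falls short of a range $R$. It has been flown on outdoor drone swarms [4], [5].

For a large system, a guarantee is useful only if its dependence on the number of agents is known. Wang, Liu, and Jiang [6] used a safety-oriented small-gain theorem to prove robust safety of half-spring controllers from every safe initial state. Their result requires $R>(N+1)d_a$, where $d_a$ is the safe distance, so it does not cover a fixed range. Energy levels are a classical way to exclude collisions in undisturbed flocks [7]. For rigid disks, Maury and Venel [8] bounded contact forces by net forces, with a constant exponential in $N^2$. Size-dependent lower bounds are known for one-dimensional vehicle strings [9]. None of these results says how stiff a half-spring of fixed range must be.

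The main contribution of this paper is that the ISSf gain of the half-spring controller in the obstacle-free plane is $N^{3/2-o(1)}$. Transients can thus exceed every static load by a factor of almost $\sqrt N$. When $R/d_a$ is sufficiently close to one, the least safe stiffness is also $N^{3/2-o(1)}$, and a tuning rule based on worst-case equilibria is unsafe for large swarms.

The upper bound combines the method of sections from statics with an energy estimate. For the lower bound, we compress a long chain and let it buckle. Its motion compresses a shorter chain more strongly, which buckles in turn, and so on. Buckling of force chains is familiar in granular mechanics [10], and the contact operator used below is standard there [11]. The plan of passing energy abruptly to ever smaller scales is in the spirit of Tao's construction for an averaged Navier–Stokes equation [12]. As in the Lyapunov–Perron method, we solve for the stable variables forward in time and for the unstable ones backward.

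Section II fixes the notation and the system, and Section III discusses static loads. Section IV states the main results, Section V proves the lower bound, and Section VI concludes. The appendices contain the supporting proofs.

## II. Preliminaries

### A. Notations

We write $s_+=\max\{s,0\}$, and $\mathbf u^\perp$ is $\mathbf u$ rotated by $90^\circ$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $\nabla$ be the difference operator on a path with $B\ge2$ sites, $\Delta=-\nabla^*\nabla$, and $\mathcal H_s$ the matrix $e^{s\Delta}$ minus the projection onto constants. The cosine expansion gives the entrywise bounds
$$|\mathcal H_s|+(1+s)^{1/2}|\nabla\mathcal H_s|+(1+s)|\partial_s\mathcal H_s|\le C(1+s)^{-1/2}e^{-4s/B^2}.\tag{1}$$
Together with reflection of the heat kernel on $\mathbb Z$, it also gives the standard bounds, for $q\in\{2,\infty\}$,
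$$\|\nabla e^{s\Delta}\|_{q\to q}\le\frac{C}{(1+s)^{1/2}},\quad \|\nabla e^{s\Delta}\nabla^*\|_{q\to q}\le\frac{C}{1+s},\quad \|\nabla e^{s\Delta}\|_{1\to q}\le\frac{C}{(1+s)^{1-1/(2q)}}.\tag{2}$$

Suppose that a function $\xi_j(t)$ on $L$ consecutive sites has differences at most $A$, and that its sum has time derivative at most $A$, both in absolute value. Comparison with the mean gives
$$|\xi_j(t)-\xi_j(t-s)|\le A\,\big(2(L-1)+s/L\big).\tag{3}$$

### B. The Half-Spring Controller and Its ISSf Gain

Agents at $p_1,\dots,p_N\in\mathbb R^2$ and obstacles at $o_l\in\mathbb R^2$ give the closed loop $\dot p_i=\phi_i(p)+w_i$, where
$$\phi_i=k\sum_{j\ne i}(R-|p_i-p_j|)_+\frac{p_i-p_j}{|p_i-p_j|}+k_o\sum_l(R_o-|p_i-o_l|)_+\frac{p_i-o_l}{|p_i-o_l|}\tag{4}$$
and $k_o\ge k>0$. This is the system of [6], with the command velocity included in $w_i$. Inputs are measurable and satisfy $|w_i|\le\bar w$.

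A state is *safe* if all $|p_i-p_j|\ge d_a$ and all $|p_i-o_l|\ge d_o$, where $0<d_a<R$ and $0<d_o<R_o$. The factors $(\cdot)_+$ in (4) are called *overlaps*. The set of states in which all overlaps vanish is $\mathcal D_0$.

**Definition 1.** Suppose there are no obstacles, and let $h(p)=\min_{i\ne j}|p_i-p_j|-R$.

- The *ISSf gain* $g_N$ is the least number such that $h(p(t))\ge-g_N\bar w/k$ for all $k,\bar w>0$ and all solutions starting in $\mathcal D_0$, as long as they exist. By scaling, it does not depend on $R$.
- The *least safe stiffness* $k_N^*$ is the infimum of the $k$ for which all solutions starting in $\mathcal D_0$ remain safe, for given $R,d_a,\bar w$.

## III. A Motivational Example: Static Loads

Place an even number $N<kR/\bar w$ of agents on a line, and push the two halves toward each other with inputs of size $\bar w$. At equilibrium the $j$th overlap is $\min\{j,N-j\}\bar w/k$. Up to a factor of two, no equilibrium has a larger overlap.

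**Proposition 1.** *Suppose that distinct obstacles, if there are any, satisfy*
$$|o_l-o_{l'}|\ge2R_o+(N-1)R.\tag{5}$$
*Then the force in every spring is at most $\sum_i|\phi_i|$. In particular, it is at most $N\bar w$ at any equilibrium.*

The proof is given in Appendix A. The squared overlaps of the chain, however, sum to about $N^3\bar w^2/(12k^2)$. Collected in a few springs, this energy would produce overlaps of order $N^{3/2}\bar w/k$. The question is whether the dissipative dynamics can collect it.

## IV. Main Results

Let $\rho=1+2R/d_a$, let $\delta=\min\{R-d_a,R_o-d_o\}$ (or $R-d_a$ without obstacles), and let
$$V(p)=\sum_{i<j}(R-|p_i-p_j|)_+^2+\frac{k_o}{k}\sum_{i,l}(R_o-|p_i-o_l|)_+^2 .$$

**Theorem 1.** *Assume (5), $V(p(0))<\delta^2$, and $k>\rho N^{3/2}\bar w/\delta$. Then the solution exists and is safe for all $t\ge0$. With $a=k/(\rho N)^2$,*
$$V(p(t))\le e^{-at}V(p(0))+(1-e^{-at})\rho^2N^3\bar w^2/k^2.\tag{6}$$

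**Theorem 2.** *There are absolute constants $\delta_0\in(0,1)$, $C_0$, and $N_0$ with the following property. Suppose there are no obstacles, $N\ge N_0$, and*
$$k\le N^{3/2}e^{-C_0\sqrt{\ln N}}\,\bar w/R .$$
*Then, from every $p(0)\in\mathcal D_0$, some input with $|w_i|\le\bar w$ brings two agents closer than $(1-\delta_0)R$.*

Theorem 1 is proved in Appendix A and Theorem 2 in Section V.

**Corollary 1.** *For $N\ge N_0$,*
$$\delta_0N^{3/2}e^{-C_0\sqrt{\ln N}}\le g_N\le10N^{3/2}.$$
*If moreover $(1-\delta_0)R\le d_a<R$, then*
$$N^{3/2}e^{-C_0\sqrt{\ln N}}\frac{\bar w}{R}\le k_N^*\le\rho N^{3/2}\frac{\bar w}{R-d_a}.$$

*Proof.* Only the upper bound on $g_N$ needs an argument. If $5N^{3/2}\bar w/k<R/2$, apply Theorem 1 with $d_a=R/2$. Otherwise use $h\ge-R$. ∎

**Remark 1.** Theorem 1 permits a range independent of $N$, but it restricts the initial energy. The result of [6] needs a range linear in $N$, but it covers every safe initial state.

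**Remark 2.** The constant $\delta_0$ produced by the proof is very small, and we do not determine the order of $k_N^*$ when $d_a<(1-\delta_0)R$. Theorem 2 concerns worst-case inputs, and its proof uses the absence of a speed limit.

## V. Proof of the Main Result

After rescaling space and time, $R=k=1$ and the input bound is $\omega=\bar w/(kR)$. We construct an *undisturbed* solution whose contacts form a tree. It starts with very small velocities and ends with an overlap larger than $\delta_0$. The input is needed only to prepare its initial state.

### A. The Contact Tree

The tree consists of modules $n=n_1,n_1-1,\dots,n_0$, and module $n$ drives module $n-1$. Put $\eta=1/100$ and
$$\begin{gathered}Q_n=2^n,\quad \ell_n=2^{n(n-1)},\quad b_n=\ell_nQ_n^{-P},\quad r_n=\ell_n/64,\quad \gamma_n=1/Q_n,\\ T_n=Q_n^4\ell_n^2,\quad \nu_n=\ell_n^{-1/8},\quad y_n^*=\eta^{-n}\ell_n^{-1/2},\quad X_n^*=2\ell_ny_n^*.\end{gathered}$$
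Then $\ell_{n+1}=Q_n^2\ell_n$ and $X_n^*=\gamma_n\eta X_{n+1}^*$. We drop the index $n$ when it is clear.

The integer $P\ge20$ is fixed in Appendix D, and $n_0$ is then taken large. Neither depends on $n_1$, and the constants $C,c$ do not depend on $P$. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $n_1$, in time, and in the data introduced below. The symbol $\varepsilon$ stands for a quantity bounded by $\ell^{-c}$; it absorbs any fixed power of $Q$. Note that $\ln\ell\le n^2$ and $y^*\le\ell^{-1/3}$.

We first describe a reference configuration. Its edges, called *links*, have length one. A *bar* is a straight row of links.

*Anchors.* An anchor of order $m$ is attached to the end $B_{2m}$ of an entering bar with direction $\mathbf d$. Let $\mathbf d_\pm$ be $\mathbf d$ rotated by $\pm70^\circ$, and let
$$\mathbf a_j=\lceil j/2\rceil\mathbf d_++\lfloor j/2\rfloor\mathbf d_- .$$
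For $j=2m,\dots,3$, a *spine bar* of $b$ links leads from $B_j$ to $B_{j-1}$ in the direction $\mathbf a_{j-1}$. From each $B_j$, $j\ge2$, a *rib* of $r$ links leaves in the direction $\mathbf a_j-\mathbf a_{j-1}$. One more rib leaves $B_2$ in the direction $\mathbf a_1$. Ribs end freely. The drag of the ribs makes an anchor act almost like a wall.

Define $\psi_e=|\mathbf a_j|/|\mathbf a_{2m}|\le1$ on a spine bar with direction $\mathbf a_j$, and $\psi_e=(r-j+1)/(r|\mathbf a_{2m}|)$ on the $j$th link of a rib. With the value $1$ on the entering bar, these forces balance at every $B_j$. The *mobility* of the anchor is $2m/(r|\mathbf a_{2m}|^2)\asymp1/(m\ell)$.

*Modules.* Module $n$ has two *arms* of $\ell$ links. They leave an agent $A_n$ in the directions
$$\tfrac{\gamma}{2}\mathbf d_{n+1}\pm(1-\gamma^2/4)^{1/2}\mathbf d_{n+1}^\perp .$$

- The *rear arm* has the minus sign. It enters an anchor of order $Q^9$ and mobility $\mu_n'$.
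- The *front arm* has the plus sign. Its direction is $\mathbf d_n$, and it ends at $A_{n-1}$.
- The *switch* is a bar of $b$ links that continues from $A_{n-1}$ in the direction $\mathbf d_n$. It enters the front anchor, of order $Q^{10}$ and mobility $\mu_n$.

In module $n_1$ the arms are collinear and form a single bar. In module $n_0$ the switch is omitted. Terms that refer to a missing part are zero.

Switches and spine bars are called *short*. Agents of degree one, two, and at least three are *tips*, *ordinary agents*, and *junctions*. A module contains both ends of each of its links. At every junction, all angles between bars are at least $70^\circ$, and one of them is at most $140^\circ$.

Because the graph is a tree, the length $1-x_e$ of each link and its rotation $\vartheta_e$ from the reference direction can be chosen freely.

**Lemma 1.** *If $0\le x_e\le\nu_n$ and $|\vartheta_e|\le\nu_n$ on each module $n$, then agents not joined by a link are more than distance one apart.*

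The proof is given in Appendix B.

### B. Forward and Backward Equations

Let $\mathbf u_{ie}$ be the unit vector pointing from agent $i$ along link $e$, and $\mathbf u^0_{ie}$ its reference value. If the links are the only contacts, the undisturbed system is equivalent to
$$v_i=-\sum_{e\ni i}x_e\mathbf u_{ie},\qquad \dot x_e=\sum_{i\in e}\mathbf u_{ie}\cdot v_i,\qquad -(1-x_e)\dot\vartheta_e=\sum_{i\in e}\mathbf u_{ie}^\perp\cdot v_i.\tag{7}$$
At an ordinary agent with links $e,e'$, put $\beta_i=2-2\cos(\vartheta_{e'}-\vartheta_e)$. Its terms in the last two sums are $-x_e+(1-\beta_i/2)x_{e'}$ and $x_{e'}\sin(\vartheta_{e'}-\vartheta_e)$.

Let $(Gx)_i=-\sum_{e\ni i}x_e\mathbf u^0_{ie}$. We regard $G$ as a map into the Euclidean space of vector fields that are parallel to the bar at every agent other than a junction. The equation for $x$ becomes
$$z=Gx+F,\qquad \dot x=-G^*z+S.\tag{8}$$
Here $F_i=-\sum_{e\ni i}x_e(\mathbf u_{ie}-\mathbf u^0_{ie})$ at junctions, $F_i=0$ elsewhere, and
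$$S_e=\sum_{\text{junction }i\in e}(\mathbf u_{ie}-\mathbf u^0_{ie})\cdot z_i-\sum_{\text{ordinary }i\in e}\beta_ix_{e'}/2 .$$
In particular, $z_i=v_i$ at junctions.

Put $t_n=-10nT_n$ and $\underline t=t_{n_1}$. We call *data* a collection of continuous functions on $[\underline t,0]$: an angle $\vartheta_e$ for each link at a junction, and a number $\beta_i$ for each ordinary agent. For given data, (8) is linear in $x$. Let $\sigma_n$ be the sum of $\beta_i$ over the switch of module $n$. Let $\mathcal A_n$ be the closed convex set of data on module $n$ that satisfy the following conditions.

- **(A1)** $|\vartheta_e|\le\nu$ and $|\vartheta_e(t)-\vartheta_e(s)|\le\nu|t-s|^{1/2}/\ell$.
- **(A2)** All $\beta_i\ge0$, and their sum outside the switch is at most $\nu/\ell$.
- **(A3)** $\sigma_n(t)\le5\eta(\ell/T)e^{t/T}+\mu_n$, and $\sigma_n(t)\le30(\sigma_n(s)+\mu_n)$ whenever $s\le t\le s+T$.

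*Initial overlaps.* Let $y_n^0=y^*_{n_1}\ell_n/\ell_{n_1}$. Assign the value $y_n^0$ to the arms and $y_n^0-\gamma_{n-1}y_{n-1}^0$ to the switch. On each anchor assign $\psi$ times the value on the entering bar. These forces balance at all junctions for the reference directions.

At each junction, project the incident values orthogonally onto $\{\sum_ex_e\mathbf u_{ie}(\underline t)=0\}$. By (A1), this changes them by at most $\varepsilon y_n^0$. Interpolate linearly along each bar, keeping ribs proportional to $\psi$. This defines $x(\underline t)$. The field $z(\underline t)$ vanishes at junctions, is constant on the rest of each bar, and is at most $Cy_n^0/\ell_n$.

Let $y_n(t)$ be the mean of $x$ over the arms of module $n$. Let $f_n(t)$ be the value of $x$ on the link that enters the front anchor.

**Proposition 2.** *For all data in $\prod_n\mathcal A_n$, the solution of (8) has $y_n>0$ and satisfies the following on module $n$ throughout $[\underline t,0]$.*

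*(a) $|z_i|\le Q^Cy_n/\ell$.*

*(b) $0\le x_e\le2y_n$ and $0.9y_n\le f_n\le1.1y_n$. On the arms, $x_e=y_n(1+O(1/Q))$. On each short bar, and on the first $b$ links of each rib, $x_e\ge Q^{-11}y_n$ and any two values have ratio $1+O(Q^{-20})$.*

*(c) There are functions $X_n=2\ell y_n(1+o(1))$, $J_n=(\sigma_n+\mu_n)f_n(1+o(1))$, and $J_n'=\mu_n'y_n(1+o(1))$ such that*
$$\dot X_n=\gamma_nJ_{n+1}-J_n-J_n'.\tag{9}$$

The proof is given in Appendix D. Thus the modules behave like a cascade of tanks, with $\sigma_n$ as the opening of a valve. By (A3), the loss rate $\alpha_n=(J_n+J_n')/X_n$ satisfies
$$cQ^{-9}\ell^{-2}\le\alpha_n(t)\le3\eta T^{-1}e^{t/T}+CQ^{-9}\ell^{-2}.\tag{10}$$

*Final angles.* Given the data and the solution of (8), we compute new angles $\hat\vartheta$ on all links by solving backward in time
$$-(1-\min\{x_e,\tfrac12\})\dot{\hat\vartheta}_e=\sum_{\text{ordinary }i\in e}x_{e'}\sin(\hat\vartheta_{e'}-\hat\vartheta_e)+\sum_{\text{junction }i\in e}\mathbf u_{ie}^\perp\cdot z_i.\tag{11}$$
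The final value is zero outside the switches. On the $j$th link of a switch it is
$$\hat\vartheta_j(0)=2(\eta X^*/b)^{1/2}\cos\big(\xi(j-\tfrac12)\big).\tag{12}$$
We choose $\xi\in(\pi/b)\mathbb N$, $\xi<\pi$, with $\Lambda:=2-2\cos\xi=(1+o(1))/(y^*T)$. This is possible because $1\ll\sqrt{y^*T}\ll b$. The angles $\hat\vartheta$ define new data, and in particular new sums $\hat\sigma_n$.

**Proposition 3.** *Let the data lie in $\prod_n\mathcal A_n$. Suppose that for some $n$,*
$$y_n\le1.1y_n^*\ \text{on }[\underline t,0],\qquad y_n\ge0.9y_n^*\ \text{on }[t_n,0],\qquad \int_{\underline t}^0y_n\le CQ^9\ell^2y_n^*.\tag{13}$$
*Then the new data on module $n$ lie in $\mathcal A_n$. On that module all $|\hat\vartheta_e|\le\nu$, and consecutive angles in a bar differ by at most $Q^{C+P}/\ell$. If $n>n_0$, then*
$$\int_t^0\hat\sigma_nf_n=(1+o(1))\,\eta X_n^*\qquad\text{for all }t\in[\underline t,t_n].\tag{14}$$

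The proof is given in Appendix E.

### C. An Exact Solution

The map from data to new data is continuous. Its range is relatively compact by the Arzelà–Ascoli theorem, since the right side of (11) is uniformly bounded. Every nonempty closed convex subset of a Banach space is a retract of that space [13]. Compose the map with a retraction onto each $\mathcal A_n$. By Schauder's theorem, the composition has a fixed point. We show that no retraction is active there.

Let $I_n(t)=X_n(\underline t)+\gamma_n\int_{\underline t}^tJ_{n+1}$. We prove by downward induction that
$$0.99X_n^*\le I_n\le1.01X_n^*\ \text{ on }[t_n,0],\qquad I_n(t_{n+1})\le0.01X_n^*\ \text{ if }n<n_1.\tag{15}$$
For $n=n_1$ this follows from the initial condition.

Assume (15) for $n$. By (9), both $X_n$ and $\int_{\underline t}^0 J_n'$ are at most $1.01X_n^*$. By (10), the integral of $\alpha_n$ over $[\max\{\underline t,t_{n+1}\},0]$ is at most $3\eta+O(n/Q)$. Hence $X_n\ge0.98e^{-3\eta-o(1)}X_n^*$ on $[t_n,0]$. These bounds give (13). By Proposition 3, the new data on module $n$ lie in $\mathcal A_n$, so they equal the old data.

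If $n>n_0$, then (14) and $\int\mu_nf_n=O(X_n^*/Q)$ give
$$\int_t^0J_n=(1+o(1))\,\eta X_n^*\qquad(t\le t_n).$$
Also $\int_{t_{n-1}}^0J_n\le C|t_{n-1}|X_n^*/T_n=o(X_n^*)$, and $X_{n-1}(\underline t)=O(Q^{-3})X_{n-1}^*$. Since $\gamma_{n-1}\eta X_n^*=X_{n-1}^*$, this proves (15) for $n-1$. Errors do not accumulate along the cascade, because the amount in (14) is set by the final shape (12).

Therefore $(x,\hat\vartheta)$ solves (7). By Lemma 1, it defines an undisturbed solution of the closed loop. At time $0$ some overlap is at least $0.9y_{n_0}^*$. We set $\delta_0=y_{n_0}^*/2$.

### D. Preparing the Initial State

Write $Q=Q_{n_1}$ and $\ell=\ell_{n_1}$. The tree has at most $Q^{11}\ell$ agents. Choose the largest $n_1$ with $Q^{11}\ell\le N$, so that $\ell\ge NQ^{-14}$ and $Q\le e^{C\sqrt{\ln N}}$. Unused agents are placed far away.

The ratio $y_n^0/\ell_n$ does not depend on $n$. The bound on $z(\underline t)$ and the bound on consecutive angles therefore give
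$$|v_i(\underline t)|\le Q^{C+P}y_{n_1}^*/\ell\le\tfrac12N^{-3/2}e^{C_0\sqrt{\ln N}}\le\omega/2$$
for a suitable $C_0$.

Keep the angles $\hat\vartheta(\underline t)$ fixed and take the overlaps $s\,x(\underline t)$, $0\le s\le1$. By Lemma 1, the net spring force on agent $i$ is $s\,v_i(\underline t)$. If $s$ increases slowly enough, the input $w_i=\dot p_i-s\,v_i(\underline t)$ is admissible and realizes this path. The path starts in $\mathcal D_0$.

Finally, any two states in $\mathcal D_0$ can be joined within $\mathcal D_0$. Join them by a smooth path of configurations of distinct points. Then dilate the first state, follow a sufficiently dilated copy of the path, and contract. Slow motion along this route needs an arbitrarily small input. This proves Theorem 2. ∎

## VI. Conclusion

For unsaturated single integrators in the obstacle-free plane, the half-spring controller has ISSf gain $N^{3/2-o(1)}$, although its equilibrium overlaps grow only linearly in $N$. With a fixed range and low initial energy, a stiffness of order $N^{3/2}$ is safe. The exponent is optimal when the range is close to the safe distance. The least safe stiffness for wider ranges, and the effect of a speed limit, are left open.

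## Appendix A. Proofs of Proposition 1 and Theorem 1

Take a compressed spring with ends $a,a'$, and consider the connected component of the agent contact graph on which it acts. By (5), this component touches at most one obstacle. Name the ends so that the open half-plane of points closer to $a$ than to $a'$ does not contain that obstacle.

Sum $\phi_i\cdot(a-a')/|a-a'|$ over the agents of the component in this half-plane. Internal forces cancel. Every spring that leaves the half-plane contributes a nonnegative amount, and the chosen spring contributes its full force. This proves Proposition 1.

While $V<\delta^2$, the state is safe. By comparing areas, each agent then touches at most $\rho^2-1$ agents. It touches at most one obstacle, so at most $\rho^2N$ springs are compressed. Each force is at most $\sqrt N\|\phi\|_2$, which gives $k^2V\le\rho^2N^2\|\phi\|_2^2$. Since $\phi=-(k/2)\,\partial V/\partial p$,
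$$\dot V=-\frac2k\,\phi\cdot(\phi+w)\le\frac{N\bar w^2-\|\phi\|_2^2}{k}\le-aV+\frac{N\bar w^2}{k}.$$
This yields (6), whose right side stays below $\delta^2$ by a fixed amount. Velocities are bounded, so the solution is global. ∎

## Appendix B. Proof of Lemma 1

Consider two agents that are $L\ge2$ links apart and lie on the same bar or on adjacent bars. Their distance is at least $(\sin35^\circ-2\nu_{n_0})L>1$.

Next consider two disjoint bars, and let $n$ be the larger of their module indices. We claim that their reference distance is at least $cb_n$.

Within an anchor and its entering bar, use coordinates in the basis $\mathbf d_+,\mathbf d_-$. Both coordinates increase by at least $b/3$ along each spine bar. Along a rib, one is constant and the other increases. Two disjoint bars have a full spine bar between them, so one coordinate separates them by at least $b/3$.

By induction, the modules below $n$ lie within $2\ell_{n-1}$ of $A_{n-1}$. These modules, the switch, and the anchors of module $n$ thus lie within $\ell_n/50$ of the outer ends of its arms. This separates the parts at one end from the opposite arm and from the parts at the other end.

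Applied to module $n-1$, the same fact shows that the modules below $n$ lie in the double cone with vertex $A_{n-1}$, axis $\mathbf d_n^\perp$, and half-angle $5^\circ$. Apart from the arms of module $n-1$, they are at least $\ell_{n-1}/2\ge b_n$ from the line of the front arm and the switch. For $n>n_0$, the front anchor lies in the cone with vertex $A_{n-1}+b_n\mathbf d_n$, axis $\mathbf d_n$, and half-angle $70^\circ$. It is therefore at least $cb_n$ from the double cone and from the front arm. This proves the claim.

The path between the two bars uses only modules $j\le n$. The deformation changes their relative positions by at most $\sum_{j\le n}2\nu_jQ_j^{11}\ell_j=o(b_n)$. ∎

## Appendix C. Smoothing on the Reference Tree

**Lemma 2.** *Let $0<s\le\ell^2Q^{-10}$. Let the norm $\infty$ be the maximum over the agents of module $n$, and let inputs measured in the norm $1$ be supported in modules $n-1,n,n+1$. Then*
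$$\begin{aligned}\|Ge^{-sG^*G}\|_{2\to\infty}&\le Q^C(1+s)^{-3/4},&\|Ge^{-sG^*G}\|_{1\to\infty}&\le Q^C(1+s)^{-1},\\ \|e^{-sGG^*}\|_{1\to\infty}&\le Q^C(1+s)^{-1/2},&\|GG^*e^{-sGG^*}\|_{1\to\infty}&\le Q^C(1+s)^{-3/2}.\end{aligned}$$

*Proof.* We first show that on module $n$, for integers $1\le L\le\ell Q^{-3}$, every link function $\xi$ and every field $\zeta$ satisfy
$$|\xi_e|\le Q^C\big(L^{-1/2}\|\xi\|_2+L^{1/2}\|G\xi\|_2\big),\qquad |\zeta_i|\le Q^C\big(L^{-1/2}\|\zeta\|_2+L^{1/2}\|G^*\zeta\|_2\big).\tag{16}$$
Along a bar, the differences of $\xi$ are components of $G\xi$. The differences of the axial component of $\zeta$ are components of $G^*\zeta$. Averaging over $L$ sites therefore bounds $\xi$ and the axial component of $\zeta$ on every bar with at least $L$ links.

It remains to treat short bars when $L>b$. Each short bar enters some $B_j$. The sine of the angle between $\mathbf a_j$ and $\mathbf a_{j-1}$ is at least $c/m$. Hence the entering value of $\xi$ is at most $Cm(|\xi_{\rm rib}|+|(G\xi)_{B_j}|)$, where $\xi_{\rm rib}$ is the value at the base of the rib. Along the bar, $\xi$ varies by at most $b^{1/2}\|G\xi\|_2$.

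For $\zeta$, iterate the identity $\zeta\cdot\mathbf a_j=\zeta\cdot\mathbf a_{j-1}+\zeta\cdot(\mathbf a_j-\mathbf a_{j-1})$ along the spine. It bounds the axial components on short bars by $m^C$ times the sum of $b^{1/2}\|G^*\zeta\|_2$ and the largest axial component on a rib. At a junction, the axial components control the whole vector. This proves (16), with $C$ independent of $P$.

Take $L=\lceil\sqrt s\rceil$. By (16) and the spectral theorem, $e^{-sG^*G/3}$ and $e^{-sGG^*/3}$ have norm at most $Q^C(1+s)^{-1/4}$ from $2$ to the maximum norm on the three modules. By duality, the same bound holds from $1$ to $2$. Split each semigroup into three factors and use $Ge^{-sG^*G}=e^{-sGG^*}G$. The spectral theorem bounds the middle factor. ∎

## Appendix D. Proof of Proposition 2

We use a continuation argument. Suppose that on $[\underline t,t^*]$, for all $n$, we have $y_n>0$ and
$$|x_e|\le3y_n\ \text{on module }n,\qquad Q^{-6}\le\frac{y_n}{y_{n+1}}\le\frac Q{20}\ \ (n<n_1),\qquad \frac12\le\frac{y_n(s)}{y_n(t)}\le2\ \ (|t-s|\le\ell^2).\tag{17}$$
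These inequalities are strict at $\underline t$. We derive (a)–(c), and then show that (17) is strict on the whole interval.

### Step 1: Velocities

For $t<\underline t$, extend $x,z,F$ and the data by their initial values, and put $S=G^*z(\underline t)$. Then (8) still holds, and this $S$ has $1$-norm at most $Q^Cy_n/\ell$ on module $n$. Define
$$\mathcal V_n=\sup_{t\le t^*}\ \max_{i\in\text{module }n}\frac{\ell_n|z_i(t)|}{y_n(t)},\qquad \bar{\mathcal V}=1+\max_{|j-n|\le1}\mathcal V_j.$$
Fix $t$, put $y=y_n(t)$, and let $W=\ell^2Q^{-K}$, where $K\ge10$ is chosen below. On $[t-W,t]$ and on modules $n-1,n,n+1$, (17) gives $|x|\le Q^Cy$ and $|z|\le Q^C\bar{\mathcal V}y/\ell$.

Let $\chi$ be a cutoff on links. It decreases linearly along the front arms of modules $n\pm1$, from $1$ on the link nearest module $n$ to $0$ on the farthest link. It equals $1$ on the part of the tree between these arms and $0$ beyond them. In particular, it is constant around each junction. Then $\tilde x=\chi x$ and $\tilde F=\chi F$ satisfy
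$$\dot{\tilde x}=-G^*(G\tilde x+\tilde F)+S^1+S^2,$$
$$\|S^1\|_1\le(Q^C+\varepsilon\bar{\mathcal V})y/\ell,\qquad\|S^2\|_2\le Q^C\bar{\mathcal V}y\,\ell^{-3/2}.$$
Here $S^2$ is the commutator $(\chi_j-\chi_{j-1})x_{j-1}-(\chi_{j+1}-\chi_j)x_{j+1}$ in the interior of the two arms. The term $S^1$ consists of $\chi S$ and the commutator on their end links.

Apply (3) to $x$ near the junctions, with $L$ the smaller of $\lceil\sqrt s\rceil$ and the length of the bar. Together with (A1), this gives
$$\|\tilde F(t)\|_1\le\varepsilon y,\qquad\|\tilde F(t)-\tilde F(t-s)\|_1\le\varepsilon\bar{\mathcal V}y\sqrt s/\ell\qquad(s\le W).$$
On module $n$ we have $z=G\tilde x+\tilde F$, so Duhamel's formula gives
$$\begin{aligned}z(t)={}&Ge^{-WG^*G}\tilde x(t-W)+\int_0^WGe^{-sG^*G}(S^1+S^2)(t-s)\,ds\\&+e^{-WGG^*}\tilde F(t)+\int_0^WGG^*e^{-sGG^*}\big(\tilde F(t)-\tilde F(t-s)\big)\,ds.\end{aligned}$$
Since $\|\tilde x\|_2\le Q^C\ell^{1/2}y$, Lemma 2 yields
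$$\mathcal V_n\le Q^{C+K}+(Q^{C-K/4}+\varepsilon)\bar{\mathcal V},$$
with $C$ independent of $K$. Fix $K\ge4C+4$. Divide by $Q_n^{C+K}$ and maximize over $n$. For large $n_0$ the last term is absorbed, and (a) follows.

### Step 2: Forces in the Anchors

By (a), $x$ varies by at most $Q^{C-P}y_n$ over any $b$ consecutive links of a bar. At every junction, $|(Gx)_i|\le\varepsilon y_n$. The two outgoing directions at $B_j$ make an angle in $[70^\circ,140^\circ]$, so the entering force determines both outgoing forces up to $\varepsilon y_n$.

Let $f$ be the value on the link that enters an anchor. Following $x_e/\psi_e$ through its junctions gives
$$x_e=\psi_ef+O(Q^{C-P}y_n)\tag{18}$$
on the spine and on the first $b$ links of each rib. The same holds on the switch with $\psi_e=1$. We require $P$ to be so large that the error is at most $Q^{-40}y_n$.

Links $2,\dots,r$ of a rib obey a cooperative linear system driven by link $1$. By (17), $y_n(s)\le2^{1+(t-s)/\ell^2}y_n(t)$ for $s\le t$. As a function of $(j,s)$, the expression $Cm^{-1}y_n(t)2^{(t-s)/\ell^2}\cos(j/r)$ is a supersolution that dominates the initial and boundary values. Hence $|x_e|\le Cy_n/m$ on the ribs.

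### Step 3: Motion of the Anchors

Let $Y_n=\sum\psi_ex_e$, summed over the switch and the front anchor. Let $U_n=z\cdot\mathbf d_n$ at the outer end of the front arm. Extend $\psi$ by zero. The field $G\psi$ equals $-\mathbf d_n$ at that end. At the ordinary agents and tip of each rib it points outward with size $1/(r|\mathbf a_{2m}|)$, and elsewhere it vanishes. The axial components of $z$ at these agents of a rib sum to the value of $x$ at its base. Thus (8), (18), (A1), and (A2) give
$$U_n=J_n+\dot Y_n,\qquad J_n=(\sigma_n+\mu_n)\big(f_n+o(y_n)\big).\tag{19}$$
For the rear anchor we obtain in the same way $U_n'=J_n'+\dot Y_n'$, with $J_n'=\mu_n'(f+o(y_n))$ and $f$ its entering value. We claim that $Y=Y_n$ and $Y=Y_n'$ satisfy, with $m$ the order of the anchor,
$$|Y|\le C\ell y_n/m,\qquad|Y(t)-Y(t-s)|\le Cy_n(t)\sqrt s/m\qquad(0\le s\le\ell^2).\tag{20}$$

The short bars contribute a term of size at most $Q^{C-P}\ell y_n$, with derivative at most $Q^Cy_n/\ell$. Its increment is therefore at most $Q^{C-P/2}y_n\sqrt s$. We now fix $P$ so large that this term satisfies (20) and the requirement of Step 2 holds.

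For the ribs, the size bound follows from Step 2. For $s\le1$, the increment bound follows from $|\dot Y|\le Q^Cy_n/\ell$. For $s>1$, take $L=\min\{\lceil\sqrt s\rceil,r\}$. On one rib write $\psi=\psi^1+\psi^2$, where $\psi^1_j=\psi_1(1-(j-1)/L)_+$. Then $|\langle\psi^1,x\rangle|\le CLy_n/m^2$. The function $\psi^2$ vanishes on the first link, and $G^*G\psi^2$ is supported on the rib with $1$-norm at most $C/(mL)$. So the derivative of $\langle\psi^2,x\rangle$ is at most $Cy_n/(m^2L)$. Summing over the $2m$ ribs proves (20).

### Step 4: Uniformity along the Arms

The arms form a path of $2\ell$ links. On this path, (8) reads $\dot x=\Delta x$ plus the following sources:

- $\gamma U_{n+1}/2$ on each of the two links at $A_n$;
- $-U_n$ and $-U_n'$ on the two end links;
- two opposite terms of size $\varepsilon y_n$ on the links at $A_n$, because $z$ and $Gx$ are at most $\varepsilon y_n$ there;
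- the term $S$, whose $1$-norm on the arms is at most $\varepsilon y_n/\ell$.

Insert (19) and apply Duhamel's formula to $x-y_n$, using (1). The factor $e^{-s/\ell^2}$ in (1) dominates the growth $2^{s/\ell^2}$ that (17) permits into the past.

By (A3) and (17), the terms $\gamma J_{n+1}$, $J_n$, and $J_n'$ are $O(y_n/(Q\ell))$. They contribute $O(y_n/Q)$. For each term $\dot Y$, use
$$\int_{\underline t}^t\mathcal H_{t-s}\dot Y(s)\,ds=\mathcal H_{t-\underline t}\big(Y(t)-Y(\underline t)\big)-\int_{\underline t}^t\dot{\mathcal H}_{t-s}\big(Y(t)-Y(s)\big)\,ds.$$
By (20) and (17), the increments of $\gamma Y_{n+1}$, $Y_n$, and $Y_n'$ over a time $s\le\ell^2$ are $O(Q^{-5}y_n\sqrt s)$. They contribute $O(Q^{-5}y_n\ln\ell)$. The remaining sources and the initial value contribute $\varepsilon y_n$. Hence $x_e=y_n(1+O(1/Q))$ on the arms.

Force balance at $A_{n-1}$ now gives
$$f_n=(1+o(1))y_n-\gamma_{n-1}y_{n-1}\in[0.9y_n,1.1y_n].$$
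Then (18), Step 2, and the comparison principle on the ribs give all of (b).

Define $X_n=2\ell y_n+Y_n+Y_n'-\gamma_nY_{n+1}$. By (20) and (17), $X_n=2\ell y_n(1+o(1))$. Sum the equations over the arms and absorb the sum of $S$ into $J_n'$. This proves (c), and hence (10).

### Step 5: Closing the Argument

By (9) and (10), for $s\le t$,
$$X_n(s)\le X_n(t)\exp\big(3\eta+CQ^{-9}(t-s)/\ell^2\big).\tag{21}$$
In particular, $y_n$ stays away from zero. Solve (9) by variation of constants. Use $J_{n+1}\le\alpha_{n+1}X_{n+1}$, the bounds (10), the bound (21) for $n+1$, and $X_n(\underline t)=(1+o(1))Q^{-3}\gamma X_{n+1}(\underline t)$. The constant rate for module $n+1$ is $O(Q^{-13}\ell^{-2})$, which is negligible against the lower bound for $\alpha_n$. We obtain
$$X_n\le e^{3\eta}(3\eta+o(1))\gamma X_{n+1},$$
and so $y_n/y_{n+1}\le0.04\,Q$.

Next we prove by downward induction that, for an absolute constant $C_1$,
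$$\gamma_nJ_{n+1}\le C_1X_n/T_{n+1}.\tag{22}$$
This is trivial for $n=n_1$. If it holds for $n+1$ and $n_0$ is large, then $X_{n+1}$ at most doubles in time $T_{n+1}$. By (A3), $J_{n+1}(s)\ge cJ_{n+1}(t)$ for $t-T_{n+1}\le s\le t$, with $c$ independent of $C_1$. On such an interval, $\int\alpha_n\le3\eta+o(1)$.

If $t\ge\underline t+T_{n+1}$, then (9) gives $X_n(t)\ge c\gamma T_{n+1}J_{n+1}(t)$. For earlier $t$ we have $e^{t/T_{n+1}}\le Q^{-6}$. Hence $J_{n+1}\le CQ^{-6}X_{n+1}/T_{n+1}$, while $X_n(t)\ge cX_n(\underline t)\ge cQ^{-3}\gamma X_{n+1}(t)$. Both cases give (22).

Since $J_{n+1}\ge cQ^{-6}X_{n+1}/T_{n+1}$, (22) implies $y_n/y_{n+1}\ge cQ^{-5}$. Finally, (10) and (22) give $|\dot X_n|\le CX_n/T_n$. So $y_n(s)/y_n(t)=1+o(1)$ for $|t-s|\le\ell^2$. Every inequality in (17) is therefore strict, and the estimates extend to $t^*=0$. ∎

## Appendix E. Proof of Proposition 3

Equation (11) decouples over the bars. Fix a bar, drop the hats, and put $\kappa=\nabla\vartheta$ and $\lambda=\ell^{6/7}$. By (13), $x_e<1/2$ and $3\int_{\underline t}^0y_n\le\lambda^2$. We work backward from $t=0$ for as long as $|\kappa|\le\ell^{-1/2}$ and $|\vartheta|\le1$ on the bar. The estimates below improve both bounds, so they hold on all of $[\underline t,0]$.

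*Far parts of the ribs.* On the links $j\ge2$ of a rib,
$$-\dot\vartheta_j=a_j^+(\vartheta_{j+1}-\vartheta_j)+a_j^-(\vartheta_{j-1}-\vartheta_j),\qquad a_r^+=0.$$
Proposition 2 gives $0\le a_j^\pm\le Cy_n$ and $|a_j^+-a_j^-|\le Q^Cy_n/\ell\le y_n/\lambda$. Hence $\exp\big(C\lambda^{-2}\int_t^0y_n-(j-1)/\lambda\big)$ is a supersolution in reversed time. It follows that $|\vartheta_j|\le\ell^{-10}$ for $j\ge b$. On a rib we therefore retain only the first $b$ links and treat the next link as a boundary source. On other bars we retain all links.

*Curvature.* Let $x_*$ be the overlap on one retained link, with $x_*=f_n$ on the switch. Introduce the time
$$\tau=\int_t^0\frac{x_*}{1-x_*}\le\lambda^2.$$
By Proposition 2, equation (11) on the retained path becomes
$$\partial_\tau\vartheta=\Delta\vartheta-\nabla^*g+g'+g'',\qquad g_j=\frac{x_{j+1}(1-x_*)}{x_*(1-x_j)}\sin\kappa_j-\kappa_j.\tag{23}$$
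Here $|g_j|\le\theta|\kappa_j|$, with $\theta=C/Q$ on arms and $\theta=CQ^{-20}$ otherwise. Also $|g_j'|\le Q^C|\kappa_{j-1}|/\ell$. The source $g''$ is supported on the two end links and is at most $Q^C/\ell$.

Let $\kappa^0(\tau)=\nabla e^{\tau\Delta}\vartheta(0)$. Duhamel's formula and (2) give, for $q\in\{2,\infty\}$,
$$\sup_\tau\|\kappa-\kappa^0\|_q\le(C\theta n^2+\varepsilon)\sup_\tau\|\kappa\|_q+Q^C\lambda^{1/q}/\ell.\tag{24}$$
Outside the switch $\kappa^0=0$, so $\|\kappa\|_\infty\le Q^C/\ell$ and $\|\kappa\|_2^2\le Q^C\ell^{-8/7}$. Summing over the bars gives (A2).

On the switch, (12) is an eigenvector of $-\Delta$ with eigenvalue $\Lambda$ and squared norm $2\eta X^*$. Thus $\kappa^0=e^{-\Lambda\tau}\kappa(0)$, where $\|\kappa(0)\|_\infty\le Q^P/\ell$ and
$$\sigma^0:=\|\kappa(0)\|_2^2=2\Lambda\eta X^*=(4+o(1))\eta\ell/T.$$
Now (24) gives $\|\kappa\|_\infty\le Q^{C+P}/\ell$ and
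$$\hat\sigma_n=\sigma^0\big(e^{-2\Lambda\tau}+O(Q^{-10})\big).\tag{25}$$

The error term in (25) is $O(Q^{-14}/\ell)=o(\mu_n)$. By (13), the rate $2\Lambda|\dot\tau|$ is always at most $2.5/T$, and it is at least $1.6/T$ on $[t_n,0]$. In particular, $e^{-2\Lambda\tau}\le Q^{-20}$ for $t\le t_n$. Both parts of (A3) follow.

For $t\le t_n$, the integral of the main term of (25) against $f_n$ over $[t,0]$ is $(1+o(1))\sigma^0/(2\Lambda)=(1+o(1))\eta X^*$. By (13), the error term contributes $O(Q^{-5}X^*)$. This proves (14).

*Angles.* Apply (3) to (23) with $L=\lceil|\tau-\tau'|^{1/2}\rceil\le b$. This gives
$$|\vartheta_j(\tau)-\vartheta_j(\tau')|\le Q^{C+P}|\tau-\tau'|^{1/2}/\ell.$$
Since $|\tau-\tau'|\le3\ell^{-1/3}|t-t'|$, the increment bound in (A1) holds. Finally,
$$|\vartheta_j|\le Q^P\ell^{-1/6}+Q^{C+P}\ell^{-1/7}\le\nu .$$
This completes the proof. ∎
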